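# Nonlinear ICA Without Invertibility: Identifying Independent Markov Sources Through Noisy and Lossy Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory for nonlinear ICA rests on the assumption that the mixing loses no information. Here, we remove this assumption. The sources are independent stationary Markov chains, discrete or continuous. They are observed through an unknown memoryless channel, which may be noisy, discontinuous and many-to-one, and may output a single bit. We prove that the law of the observations determines the number of sources, their dynamics and the channel, within a class defined by spectral conditions on the sources and a visibility condition on the channel. The class contains any number of reflected scalar diffusions, at almost all speeds, seen through almost any smooth scalar sensor. For factorial hidden Markov models we obtain an exact criterion. For generic transition matrices and every channel, the model is identifiable if and only if no source has two states that the channel always treats alike. In that case, a simple estimator converges at the parametric rate.

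## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) explains an observed time series $x(t)$ by independent sources $\mathbf s(t)=(s_1(t),\dots,s_n(t))$ and an unknown mixing function:
$$x(t)=f(\mathbf s(t)).\tag{1}$$
Its value for representation learning depends on identifiability, meaning that the data admit only one such explanation. This fails for i.i.d. data (Hyvärinen and Pajunen, 1999), but temporal dependence can restore it (Sprekeler et al., 2014; Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023).

These results take $f$ to be injective, which many measurements are not. One microphone records several speakers, one object hides another, and a neuron reduces many inputs to a spike. The source values then cannot be computed from the data. We may still hope to identify the model, and with it the posterior distribution of the sources. To our knowledge, it has remained open whether this is possible for nonparametric mixing. There is good reason for doubt, since a hidden Markov model typically becomes unidentifiable as soon as two of its states have the same output distribution.

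Here, we show that independence of the sources overcomes this obstacle. The main idea is that when the sources have incommensurate time scales, the data determine what would be observed if each source ran on its own clock. In particular, we can compute the outcome of an experiment in which one source is stopped while the others keep moving. Such experiments identify first the sources and then the channel. We prove this for general state spaces, and give a necessary and sufficient condition for generic finite-state sources.

## 2 BACKGROUND

Several extensions of (1) allow noise. Khemakhem et al. (2020) add noise of known distribution to an injective mixture, and Hälvä et al. (2021, 2024) allow that distribution to be unknown. Zheng et al. (2025) treat non-additive noise under injectivity conditions on integral operators, following Hu and Schennach (2008). Chen et al. (2024) allow a single observation to lose information, but require the sources to be a function of a window of observations. For linear mixing, more sources than sensors can be handled under various assumptions (Eriksson and Koivunen, 2004; Davies and James, 2007; Behr and Munk, 2017).

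With finitely many states, our model is the factorial hidden Markov model of Ghahramani and Jordan (1997), with unrestricted emissions. Hidden Markov models are identifiable for generic parameters (Petrie, 1969; Allman et al., 2009). An ergodic full-rank transition matrix with pairwise distinct emission distributions is also sufficient (Alexandrovich et al., 2016). Neither result covers a many-to-one channel. When emissions coincide, similarity transformations typically give a continuum of models with the same law (Gilbert, 1959; Ito et al., 1992; Weiss and Nadler, 2015).

We use three existing ideas. Probabilities of output sequences can be written as products of operators (Gilbert, 1959; Jaeger, 2000; Hsu et al., 2012). The eigenfunctions of independent dynamics are products, a fact used for invertible mixtures by Singer and Coifman (2008), Sprekeler et al. (2014) and Zhang et al. (2021). Finally, incommensurate exponentials in one variable can be treated as separate variables, as in Bohr's (1913) treatment of Dirichlet series.

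## 3 NONLINEAR ICA WITH A GENERAL CHANNEL

### 3.1 Definition of the model

The sources $s_1,\dots,s_n$ are independent stationary Markov chains indexed by $t\in\mathbb Z$. Source $i$ has marginal law $\pi_i$ and transition operator
$$T_ia(s)=E[a(s_i(t+1))\mid s_i(t)=s]$$
on the complex space $H_i=L^2(\pi_i)$. Given the sources, the observations are independent, with
$$x(t)\sim Q(\cdot\mid\mathbf s(t)).\tag{2}$$
The *channel* $Q$ is any Markov kernel, and all state spaces are standard Borel. For a bounded real measurable $\phi$, we write $Q\phi(\mathbf s)=E[\phi(x(t))\mid\mathbf s(t)=\mathbf s]$.

Two models are *equivalent* if they differ only by a permutation of the sources and a relabelling of the states of each source, with the channel relabelled accordingly. A relabelling is a measurable bijection, and null sets are ignored. These are the usual indeterminacies of nonlinear ICA.

### 3.2 Giving each source its own clock

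Consider two binary sources with means $p_i$ and autocorrelations $\lambda_i^t$, and suppose we see only $x=s_1s_2$. For $t\ge1$,
$$E[x(0)x(t)]=\prod_{i=1}^2\left(p_i^2+p_i(1-p_i)\lambda_i^t\right).$$
If $1,\lambda_1,\lambda_2,\lambda_1\lambda_2$ are distinct, this sequence determines its four exponential terms. We can then replace $\lambda_1^t$ by $\lambda_1^{t_1}$ and $\lambda_2^t$ by $\lambda_2^{t_2}$. The result is the moment we would see if the sources advanced by different numbers of steps. Setting $t_i=0$ freezes a source, and setting $t_i=\infty$ redraws it.

Our method applies this operation to all moments. It finds the exponential rates in the data, assigns them to sources, and labels each state of a source by the output law obtained when the source is frozen there.

## 4 THEORETICAL ANALYSIS

We first state the conditions under which this method works, and then treat the general and finite-state cases in turn.

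### 4.1 Definitions of regularity, non-resonance and frozen laws

**Definition 1.** A non-constant source $s_i$ is *regular* if:

1. $H_i$ has a Riesz basis $e_{i0}=1,e_{i1},\dots$ of eigenfunctions of $T_i$.
2. The eigenvalues $\lambda_{i0}=1,\lambda_{i1},\dots$ are distinct, satisfy $0<|\lambda_{ib}|<1$ for $b\ge1$, and tend to zero if there are infinitely many.
3. The $e_{ib}$, and the functions $d_{ib}$ of the dual basis, are non-zero almost everywhere.

The set $\Lambda_i$ of eigenvalues is the *spectrum* of the source.

A Riesz basis is the image of an orthonormal basis under a bounded invertible operator. The first condition thus holds for reversible chains with compact transition operator, and for diagonalizable finite chains.

**Definition 2.** Sets $\Lambda_1,\dots,\Lambda_n$ of non-zero complex numbers are *incommensurate* if $\gamma_1\cdots\gamma_n=1$, with $\gamma_i$ in the multiplicative group generated by $\Lambda_i$, forces every $\gamma_i=1$. A spectrum is *prime* if it is not the set of products $AB$ of two incommensurate sets, each containing 1 and some other number.

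**Definition 3.** The *frozen law* $\Phi_i(s)$ is the law of the output process when $s_i(t)$ is set to $s$ for all $t$ and the other sources evolve as usual.

Frozen laws are properties of the model. We never assume that they are observed.

### 4.2 Theory for general state spaces

Our main result is the following (see Supplementary Material A for the proof).

**Theorem 1.** *Consider two models, possibly with different numbers of sources and different state spaces. Assume that in each of them:*

1. *The observations follow (2), with independent stationary Markov sources.*
2. *Every source is regular.*
3. ***[Non-resonance]*** *The spectra of the sources are prime and incommensurate.*
4. ***[Visibility]*** *For each $i$, the map $\Phi_i$ is one-to-one on a set of full $\pi_i$-measure.*

*Then, if the two output processes have the same law, the models are equivalent.*

No smoothness, noise model or bound on the number of sources is assumed. Visibility takes the place of invertibility. It concerns one source at a time, and allows the whole output process to be used to tell two states apart. The next result, proven in Supplementary Material B, shows how much weaker this is.

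**Theorem 2.** *Assume the sources are regular, with incommensurate spectra. Then:*

1. *Visibility holds if $\mathbf s\mapsto Q(\cdot\mid\mathbf s)$ is one-to-one.*
2. *For real-valued sources, it holds if for each $i$ there is a bounded $\phi$ such that $E[\phi(x(t))\mid s_i(t)=s]$ is strictly monotone in $s$.*
3. *For $n\ge2$ reflected diffusions on $[1,2]$, as in Section 5.1, there are smooth functions $p_1,\dots,p_{3n}$ with the following property. For every $f\in C^1([1,2]^n)$ and almost every $c\in\mathbb R^{3n}$, Visibility holds for any channel such that $Q\phi=f+\sum_kc_kp_k$ for some bounded $\phi$.*

The first part includes injective mixtures. The third says that almost every smooth scalar sensor is enough, whether we observe its value or only a coin flip with that value as its bias.

### 4.3 Theory for finite state spaces

For finite sources, we can remove the spectral and visibility conditions on the competing model, and characterize the identifiable channels. Call two states $a\ne b$ of source $i$ *aliased* if
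$$Q(\cdot\mid a,\mathbf y)=Q(\cdot\mid b,\mathbf y)\quad\text{for every state }\mathbf y\text{ of the other sources.}$$

Fix the numbers of states $k_1,\dots,k_n\ge2$, and let $N=\prod_ik_i$. For a finite output alphabet, let $\Theta$ be the compact set of all parameters $\theta=((T_i,\pi_i)_i,Q)$ of these sizes with $\pi_i$ stationary for $T_i$. Let $p_\theta$ be the law of $2N-1$ consecutive outputs. Write $d(\theta,\theta^*)$ for the Euclidean distance from $\theta$ to the nearest parameter equivalent to $\theta^*$.

**Theorem 3.** *There is a polynomial in $(T_1,\dots,T_n)$, not identically zero on stochastic matrices, with the following property. Assume the true transition matrices have positive entries and are not a zero of this polynomial. Then, for every channel $Q$:*

1. *If no source has aliased states, the model is identifiable. Any model with the same output law, at most $N$ joint states, and at least $n$ sources of at least two states each is equivalent to it.*
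2. *If some source has aliased states, infinitely many inequivalent models of the same sizes have the same output law.*
3. *In the first case, with a finite output alphabet and true parameter $\theta^*$, there is a constant $C$ such that*
$$d(\theta,\theta^*)\le C\|p_\theta-p_{\theta^*}\|\quad\text{for all }\theta\in\Theta.\tag{3}$$
*If $\hat p$ gives the window frequencies in one trajectory of length $L$, and $\hat\theta$ minimizes $\|p_\theta-\hat p\|$ over $\Theta$, then $E\,d(\hat\theta,\theta^*)^2=O(1/L)$.*

The proof is in Supplementary Material C. The order of the quantifiers matters: the exceptional transition matrices do not depend on the channel. The theorem therefore covers deterministic many-to-one channels, which a statement about generic channels would miss.

## 5 DIFFERENT SOURCES AND CHANNELS

### 5.1 Diffusions and autoregressive sources

Consider a diffusion on a compact interval with reflecting ends, smooth drift and smooth positive diffusion coefficient. By Sturm–Liouville theory (Levitan and Sargsjan, 1991), its generator has a real orthonormal basis of smooth eigenfunctions, each with finitely many zeros. Its eigenvalues $-\mu_k$ are simple, with $\mu_0=0$ and $\mu_k=ck^2+O(1)$ for some $c>0$. Run at speed $\tau>0$ and sampled at integer times, it is a regular source with spectrum $\{e^{-\tau\mu_k}\}$.

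This spectrum is prime. In a non-trivial product $AB$, one factor would be infinite, so infinitely many pairs of the $\mu_k$ would have the same non-zero difference. This is impossible because the gaps tend to infinity.

A Gaussian AR(1) source with coefficient $e^{-\tau}$ is also regular, with Hermite polynomials as eigenfunctions and $\mu_k=k$. Its spectrum is prime because two non-trivial subgroups of an infinite cyclic group intersect non-trivially.

For any $n$ such sources, incommensurability fails only if $\sum_i\tau_ig_i=0$, where $g\ne0$ and each $g_i$ is an integer combination of the $\mu_k$ of source $i$. These equations define countably many hyperplanes. Thus Non-resonance holds for almost all speeds.

### 5.2 One-bit sensors and occlusion

Take $n\ge2$ Gaussian sources as above. The threshold sensor $x=1\{\mathbf w^T\mathbf s>0\}$, with all $w_i\ne0$, satisfies Theorem 2(2). So does $x=\max_is_i$, a model of masking used in one-microphone separation (Roweis, 2000). Theorem 1 identifies these models without being told the number of sources, their Gaussianity, or the form of the sensor.

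For binary sources and a Boolean sensor, the absence of aliasing just means that the sensor depends on each input. By Theorem 3, the logical OR of $n$ generic binary chains identifies all the chains and the OR function itself, although $2^n-1$ joint states give the same output.

### 5.3 Failure without the assumptions

None of incommensurability, Visibility and primality can simply be deleted from Theorem 1.

*Incommensurability.* Take two identically distributed regular chains on $\{0,1\}$ with mean $p\ne1/2$. Their sum is a three-state chain with spectrum $\{1,\lambda,\lambda^2\}$ and eigenfunctions $1$, $s_1+s_2-2p$ and $(s_1-p)(s_2-p)$. It is a single regular source with prime spectrum. Thus non-Gaussianity is no substitute for distinct dynamics when the mixing is lossy.

*Visibility.* The product of two symmetric chains on $\{-1,1\}$ is a symmetric chain with eigenvalue $\lambda_1\lambda_2$, so only this product is determined. Freezing either source gives the same law in both of its states.

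*Primality.* Two directly observed sources can be declared to be one.

## 6 CONCLUSION

We showed that nonlinear ICA can be identifiable even when the mixing destroys most of the information in the sources. Incommensurate dynamics allow the sources to be stopped and redrawn separately, at the level of distributions, and this determines both the sources and the channel. For generic factorial hidden Markov models, aliasing within a single source is the only obstruction.

These results have limits. The spectral conditions exclude identically distributed sources, which several theorems for invertible mixing allow. Theorem 1 is a population statement within a specified class. The constant in Theorem 3 depends on the model and may be very large, and we make no claim of computational efficiency.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Notation

Let $\pi=\bigotimes_i\pi_i$, $H=L^2(\pi)=\bigotimes_iH_i$ and $T=\bigotimes_iT_i$. We identify $H_i$ with the functions of $s_i$ alone, and use the bilinear pairing $\langle a,b\rangle=\int ab\,d\pi$. For a multi-index $\alpha$, put
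$$e_\alpha=\bigotimes_ie_{i\alpha_i},\qquad d_\alpha=\bigotimes_id_{i\alpha_i},\qquad\lambda_\alpha=\prod_i\lambda_{i\alpha_i}.$$
Let $\Lambda=\Lambda_1\cdots\Lambda_n$ be the set of the $\lambda_\alpha$.

Call a model *diagonal* if its sources satisfy parts 1 and 2 of Definition 1 and the $\lambda_\alpha$ are distinct. The models in Theorem 1 are diagonal by incommensurability. In a diagonal model, the $e_\alpha$ form a Riesz basis with dual basis $d_\alpha$, and only finitely many $|\lambda_\alpha|$ exceed any positive threshold. A bounded function $u$ on $\Lambda$ defines an operator by $u(T)e_\alpha=u(\lambda_\alpha)e_\alpha$. Its norm is at most a constant times $\sup|u|$, and bounded pointwise convergence of functions gives strong convergence of operators.

For $\mathbf t\in\{0,1,\dots,\infty\}^n$, let $T^{\mathbf t}=\bigotimes_iT_i^{t_i}$, where $T_i^\infty a=\int a\,d\pi_i$. By stationarity, $T_i^\infty e_{ib}=0$ for $b\ge1$. Let $M_\phi$ be multiplication by $Q\phi$. A *word* is a possibly empty list $w=(\mathbf t_1,\phi_1,\dots,\mathbf t_m,\phi_m)$, and we set
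$$A_w=T^{\mathbf t_1}M_{\phi_1}\cdots T^{\mathbf t_m}M_{\phi_m},\qquad h_w=A_w1.$$
The word is *ordinary* if each $\mathbf t_k=(t_k,\dots,t_k)$ with $1\le t_k<\infty$. In that case
$$h_w(\mathbf s)=E\Big[\prod_k\phi_k(x(t_1+\dots+t_k))\,\Big|\,\mathbf s(0)=\mathbf s\Big],$$
so $\langle1,h_w\rangle$ is a moment of the data. Primes on symbols refer to the second model.

### A.2 Three lemmas

**Lemma 1 (separate clocks).** *In a diagonal model, each $h_w$ is a limit of linear combinations of $h_v$ with $v$ ordinary. The combinations depend only on $w$ and $\Lambda_1,\dots,\Lambda_n$. Hence two diagonal models with the same source spectra and output law satisfy*
$$\langle1,h_w\rangle=\langle1,h'_w\rangle\quad\text{for every word }w.\tag{4}$$

*Proof.* For $\lambda\in\Lambda$ and $k\ge1$, define
$$q_k(z)=\Big(\frac z\lambda\Big)^k\prod_{\mu\in\Lambda\setminus\{\lambda\},\ |\mu|\ge|\lambda|}\frac{z-\mu}{\lambda-\mu}.\tag{5}$$
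This polynomial has no constant term, equals 1 at $\lambda$, and vanishes at the finitely many $\mu$ in the product. The remaining $\mu\in\Lambda$ have $|\mu/\lambda|$ bounded by a constant below 1. So $q_k$ converges uniformly on $\Lambda$ to the indicator of $\lambda$. By truncation, every bounded function on $\Lambda$ is a bounded pointwise limit of polynomials without constant term.

Now $T^{\mathbf t}=u(T)$ for $u(\lambda_\alpha)=\prod_i\lambda_{i\alpha_i}^{t_i}$, where $\lambda^\infty$ is 1 for $\lambda=1$ and 0 otherwise. This $u$ is well defined because the $\lambda_\alpha$ are distinct, and it depends only on $\mathbf t$ and the source spectra. Replace each $T^{\mathbf t_k}$ in $A_w$ by its polynomial approximations. Products of uniformly bounded, strongly convergent operators converge strongly, and expanding the polynomials gives ordinary words. ∎

Let $\mathcal F$ consist of the finite products of functionals
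$$\nu\mapsto\int\phi_1(x(1))\cdots\phi_m(x(m))\,d\nu\tag{6}$$
on the space of stationary output laws $\nu$. This class is closed under multiplication and generates the Borel σ-field. By the monotone class theorem, its expectations determine a probability measure on that space, and its span is dense in $L^2$ of any such measure.

**Lemma 2 (freezing).** *For each $i$ and $G\in\mathcal F$ there is a word, the same in all models with $n$ sources, whose operator $R_G$ satisfies $R_Ga=(G\circ\Phi_i)\,a$ for all $a\in H_i$.*

*Proof.* Let $\mathbf c$ and $\mathbf r$ have entry 0 in position $i$, with all other entries 1 and $\infty$, respectively. For the functional (6), take
$$R_G=T^{\mathbf r}M_{\phi_1}T^{\mathbf c}M_{\phi_2}\cdots T^{\mathbf c}M_{\phi_m}.$$
Here $T^{\mathbf c}$ advances all sources except $i$, and $T^{\mathbf r}$ averages over their initial states. Thus $R_G1=G\circ\Phi_i$. Every factor commutes with multiplication by bounded functions of $s_i$, which proves the claim for bounded $a$, and then for all $a$ by continuity. For products of functionals, concatenate the words. ∎

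**Lemma 3 (from single sources to the whole state).** *Consider $r$ channels on the same regular sources. Assume they have the same frozen laws almost everywhere and satisfy Visibility. Then the closed span $\mathcal G$ of the vectors $(h_w^1,\dots,h_w^r)$, over all words, equals $H\otimes V$ for a subspace $V\subset\mathbb C^r$.*

*Proof.* Let $\mathbf 1=(1,\dots,1)$, viewed as a constant vector-valued function. Then $\mathcal G$ is the smallest closed subspace that contains $\mathbf 1$ and is invariant under all $T^{\mathbf t}$ and all $\mathbf M_\phi=\operatorname{diag}(M^1_\phi,\dots,M_\phi^r)$.

Fix $i$, and write $H\otimes\mathbb C^r=H_i\otimes\mathcal H$. Define the closed subspace
$$K=\{k\in\mathcal H:H_i\otimes k\subset\mathcal G\}.$$
We claim that $\mathcal G=H_i\otimes K$. It suffices to show that the right side contains $\mathbf 1$ and has the stated invariances.

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Visibility therefore makes the span of the $G\circ\Phi_i$ dense in $H_i$. These functions are the same for all $r$ channels, so Lemma 2 gives $\mathbf 1\in K$. Also, applying $T^{\mathbf t}$ with $t_i=0$ shows that $K$ is invariant under the transitions of the other sources. Hence $H_i\otimes K$ is invariant under every $T^{\mathbf t}$.

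It remains to treat $\mathbf M_\phi$. Take $k\in K$, and view $y=\mathbf M_\phi(1\otimes k)$ as an $\mathcal H$-valued function of $s_i$. For $u\in H_i$, define the slice
$$y[u]=\int u(s)y(s)\,\pi_i(ds),$$
which is continuous in $u$. For bounded $a\in H_i$, we have $ay=\mathbf M_\phi(a\otimes k)\in\mathcal G$.

The projection $e_{ib}\langle d_{ib},\cdot\rangle$ on $H_i$ is a limit of polynomials in $T_i$, by (5) applied to $\Lambda_i$. It therefore preserves $\mathcal G$, and so
$$e_{ib}\otimes y[a\,d_{ib}]\in\mathcal G.$$
Since $d_{ib}\ne0$ almost everywhere, the functions $a\,d_{ib}$ with $a$ bounded are dense in $H_i$. Thus $e_{ib}\otimes y[u]\in\mathcal G$ for all $b$ and $u$. The $e_{ib}$ span a dense subspace, so $y[u]\in K$ for all $u$.

Every slice $(ay)[u]=y[au]$ then lies in $K$, which means that $\mathbf M_\phi(a\otimes k)\in H_i\otimes K$. By linearity and continuity, the claim follows.

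The claim holds for every $i$, so $\mathcal G$ is invariant under every bounded operator acting on one factor $H_i$. In particular, it is invariant under all the products $e_\alpha\langle d_\beta,\cdot\rangle$. Let $V$ be the span of the coefficient vectors $\langle d_\beta,y\rangle\in\mathbb C^r$ with $y\in\mathcal G$. This invariance gives $H\otimes V\subset\mathcal G$, and expansion in the basis $e_\beta$ gives the reverse inclusion. ∎

### A.3 Identification

**Step 1: the data determine $\Lambda$.** By Lemma 3 with $r=1$ and Lemma 1, the $h_w$ with $w$ ordinary span a dense subspace of $H$. Time reversal exchanges $e_\alpha$ with $d_\alpha$ and reverses the frozen laws, so it preserves our assumptions. The corresponding functions $b_v$ of the reversed model therefore also span a dense subspace.

For ordinary $v,w$ and $t\ge0$, the Markov property shows that $\langle b_v,T^th_w\rangle$ is a moment of the data. For $|z|<1$,
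$$\sum_{t\ge0}z^t\langle b_v,T^th_w\rangle=\sum_\alpha\frac{\langle b_v,e_\alpha\rangle\langle d_\alpha,h_w\rangle}{1-z\lambda_\alpha}.\tag{7}$$
The numerators are absolutely summable by Cauchy–Schwarz. The right side is thus meromorphic on $\mathbb C$, with poles exactly at those $1/\lambda_\alpha$ whose numerator is non-zero. By density, each numerator is non-zero for some $v,w$. Hence $\Lambda$ is determined by the data, and $\Lambda=\Lambda'$.

**Step 2: $\Lambda$ determines the source spectra.** Let $\Gamma_i$ be the group generated by $\Lambda_i$. The group generated by $\Lambda$ is their direct product. Let $\rho_i$ be the projection onto $\Gamma_i$, so that $\rho_i(\Lambda)=\Lambda_i$.

Write $\lambda\in\Lambda_i$ as $\prod_j\mu_j$, with $\mu_j\in\Lambda'_j\subset\Lambda$. For $l\ne i$, we have $\prod_j\rho_l(\mu_j)=1$. Each factor lies in $\Lambda_l$, so it is either 1 or has modulus below 1. Every factor is therefore 1, and $\mu_j\in\Lambda_i$. Conversely, any product of elements $\mu_j\in\Lambda_i\cap\Lambda'_j$, one for each $j$, lies in $\Lambda\cap\Gamma_i=\Lambda_i$. Thus
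$$\Lambda_i=\prod_j(\Lambda_i\cap\Lambda'_j).$$

These factors are incommensurate, so primality gives $\Lambda_i\subset\Lambda'_j$ for some $j$. By symmetry, $\Lambda'_j\subset\Lambda_l$ for some $l$. The spectra of different sources share only the number 1, so $l=i$. The same reasoning applies with the models exchanged. Hence $n'=n$ and, after a permutation, $\Lambda'_i=\Lambda_i$ for all $i$. Lemma 1 now gives (4).

**Step 3: the sources.** For $G,\tilde G\in\mathcal F$, Lemma 2 gives
$$E\big[G(\Phi_i(s_i(0)))\,\tilde G(\Phi_i(s_i(1)))\big]=\langle1,R_GTR_{\tilde G}1\rangle.\tag{8}$$
The right side is of the form $\langle1,h_w\rangle$, and so is the same in both models. Therefore $(\Phi_i(s_i(0)),\Phi_i(s_i(1)))$ has the same law in both.

By Visibility, we may relabel every state by its frozen law. After this relabelling, the two versions of source $i$ are stationary Markov chains with the same two-time law, so they coincide in law. Their frozen-law maps also coincide, since both are the identity.

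**Step 4: the channel.** Apply Lemma 3 to the two channels on these common sources. It gives $\mathcal G=H\otimes V$ with $V\subset\mathbb C^2$. By (4), the continuous functional $(h,h')\mapsto\langle1,h-h'\rangle$ vanishes on $\mathcal G$. Applying it to constant functions shows that every $v\in V$ has $v_1=v_2$.

Consequently $h_w=h'_w$ for every word. The word $(\mathbf 0,\phi)$ gives $Q\phi=Q'\phi$ almost everywhere. Countably many $\phi$ determine a probability measure, so $Q=Q'$ almost everywhere. ∎

## B Proof of Theorem 2

We first record a consequence of Lemma 1.

**Lemma 4.** *In a diagonal model, if $\Phi_i(s)=\Phi_i(s')$, then the random measures $Q(\cdot\mid s,\mathbf y)$ and $Q(\cdot\mid s',\mathbf y)$ have the same law when $\mathbf y\sim\bigotimes_{j\ne i}\pi_j$.*

*Proof.* This is immediate for $n=1$. Otherwise, freezing at $s$ and at $s'$ gives two diagonal models with the same $n-1$ sources and the same output law. Apply (4) to words in which all clocks are zero. This shows that the two random measures give the same expectations to all products $\prod_kQ\phi_k$. By the monotone class theorem, they have the same law. ∎

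**Part 1.** If the channel is one-to-one and $s\ne s'$, the two random measures take values in disjoint Borel sets. So $\Phi_i(s)\ne\Phi_i(s')$.

**Part 2.** By independence of the sources, $E[\phi(x(t))\mid s_i(t)=s]$ is the mean of $\phi(x(t))$ under $\Phi_i(s)$.

**Part 3.** We use a dimension count in the manner of Sauer et al. (1991). The eigenfunctions are real and orthonormal. For each $i$, choose three distinct multi-indices $\beta_1,\beta_2,\beta_3$ for the other sources, and take the three functions $s_i\,e_{\beta_k}(\mathbf y)$. These are the $3n$ functions of the statement.

Fix $i$, and let $g_\beta(s)=\langle e_\beta,Q\phi(s,\cdot)\rangle$. Under $\Phi_i(s)$, for $t\ge1$,
$$E[\phi(x(0))\phi(x(t))]=\sum_\beta g_\beta(s)^2\lambda_\beta^t.$$
As in (7), this sequence determines every $g_\beta(s)^2$.

Hold all coefficients fixed except the three belonging to $i$, which we call $c_1,c_2,c_3$. By orthonormality, $g_{\beta_k}(s)=u_k(s)+c_ks$, where $u_k$ is $C^1$ and does not depend on these three coefficients. If $\Phi_i(s)=\Phi_i(s')$ with $s\ne s'$, then for some signs $\sigma_k\in\{-1,1\}$,
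$$c_k=-\frac{u_k(s)+\sigma_ku_k(s')}{s+\sigma_ks'},\qquad k=1,2,3.$$
The denominators are non-zero because $s,s'\in[1,2]$. Thus $(c_1,c_2,c_3)$ lies in one of eight locally Lipschitz images of a subset of $\mathbb R^2$, each of which is null in $\mathbb R^3$. Fubini's theorem and a union over $i$ finish the proof. ∎

## C Proof of Theorem 3

### C.1 The generic set

The *support* of a multi-index $\alpha$ is $\{i:\alpha_i\ne0\}$. We require:

- **(G1)** The eigenvalues of each $T_i$ are distinct and non-zero, and no left or right eigenvector has a zero entry.
- **(G2)** If $\lambda_\alpha\lambda_\beta=\lambda_\gamma$, then $\alpha$ and $\beta$ have disjoint supports and $\gamma=\alpha+\beta$.
- **(G3)** Distinct sets of joint states have distinct probabilities under $\pi$.

We show that each holds outside the zero set of a non-zero polynomial on the affine space of tuples of matrices with unit row sums. The positive stochastic matrices form an open subset of this space, so the product of the three polynomials is the one in the theorem.

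For (G1), use the determinant and the discriminant of $T_i$, together with the determinants of $[\delta_s,T_i\delta_s,\dots,T_i^{k_i-1}\delta_s]$ and their analogues for $T_i^T$. Here $\delta_s$ is a coordinate vector. Given distinct eigenvalues, the latter determinants are non-zero exactly when no eigenvector vanishes at $s$. All these polynomials are non-zero at a cyclic permutation matrix.

For (G2), multiply $\lambda_\alpha\lambda_\beta-\lambda_\gamma$ over all forbidden triples. The product is symmetric in the roots of $\det(zI-T_i)/(z-1)$ for each $i$, and is therefore polynomial in the entries. Each factor is a difference of distinct monomials in these roots. A matrix with unit row sums can have any real numbers as these roots, so the product is not identically zero.

For (G3), take distinct sets $A,B$ of joint states. Then $\pi(A)-\pi(B)$ is multilinear in $(\pi_1,\dots,\pi_n)$, and is non-zero at some product of point masses. By continuity, it is non-zero for some positive $\pi_i$. Each $\pi_i$ is a rational function of $T_i$, and every positive probability vector occurs. Clearing denominators and multiplying over $A,B$ gives the polynomial.

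By Perron–Frobenius and (G1), the true sources are regular. Taking $\beta=0$ in (G2) shows that the true model is diagonal.

### C.2 Part 1

First, Visibility holds. Suppose $\Phi_i(a)=\Phi_i(b)$. By Lemma 4, for each output distribution $q$, the sets $\{\mathbf y:Q(\cdot\mid a,\mathbf y)=q\}$ and $\{\mathbf y:Q(\cdot\mid b,\mathbf y)=q\}$ have equal probability. By (G3) they are equal. Since there are no aliased states, $a=b$.

Step 1 of Section A.3 used only regularity, diagonality and Visibility. So all $N$ numbers $1/\lambda_\alpha$ occur as poles in (7). In a competing model, the same moments have the form $u^T(T')^tv$. Hence all $N$ elements of $\Lambda$ are eigenvalues of $T'$.

The competitor thus has exactly $N$ joint states and simple spectrum $\Lambda$. All its states have positive probability, since deleting states of probability zero would give a smaller model with the same law. Its source spectra satisfy $\prod_j\Lambda'_j=\Lambda$ and $|\Lambda'_j|=k'_j\ge2$.

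Let $I_j$ be the union of the supports of those $\alpha$ with $\lambda_\alpha\in\Lambda'_j$. Each $I_j$ is non-empty. For $j\ne l$ we have $\Lambda'_j\Lambda'_l\subset\Lambda$, so (G2) makes $I_j$ and $I_l$ disjoint. There are at least $n$ such subsets of $\{1,\dots,n\}$, so there are exactly $n$, and each is a singleton. After a permutation, $\Lambda'_i\subset\Lambda_i$. Equality follows from $\prod_ik'_i=N$.

The competitor is now diagonal with the same source spectra, so (4) holds. By (8), $\Phi'_i(s'_i(0))$ has the same law as $\Phi_i(s_i(0))$, which takes $k_i$ values. Since $k'_i=k_i$, the map $\Phi'_i$ is one-to-one. Steps 3 and 4 of Section A.3 then apply, since Step 4 uses regularity only for the common sources. ∎

### C.3 Part 2

This is the classical similarity construction (Gilbert, 1959; Ito et al., 1992), applied to one source. Let $a,b$ be aliased states of source $i$. Put $D=\delta_a(\delta_b-\delta_a)^T$ and $B=I+\epsilon D$. Replace $T_i$ by $B^{-1}T_iB$ and $\pi_i^T$ by $\pi_i^TB$. Since $B1=1$, this is a positive stationary chain for small $\epsilon$.

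Aliasing means that $B$, acting on factor $i$, commutes with every $M_\phi$. All moments $\pi^TTM_{\phi_1}\cdots TM_{\phi_m}1$ are therefore unchanged.

The derivative of the new transition matrix at $\epsilon=0$ is $T_iD-DT_i$. If it vanished, $T_i$ would preserve the range of $D$, making $\delta_a$ an eigenvector. This is impossible for a positive matrix. We thus obtain infinitely many transition matrices, while each model has only finitely many relabellings. ∎

### C.4 Part 3

Let $M_x$ be the diagonal matrix with entries $Q(x\mid\mathbf s)$, and let $A_x=TM_x$. The probability of a string $x_1\dots x_m$ is $\pi^TA_{x_1}\cdots A_{x_m}1$.

**Windows suffice.** For two parameters, consider the vectors
$$(A_{x_1}\cdots A_{x_m}1,\ A'_{x_1}\cdots A'_{x_m}1)\in\mathbb R^{2N},\qquad m\le\ell.$$
Their span has dimension 1 at $\ell=0$ and grows strictly until it becomes constant. It is therefore constant from $\ell=2N-1$ onwards. So $p_\theta=p_{\theta^*}$ implies equality of the output laws, and Part 1 gives $d(\theta,\theta^*)=0$.

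**The differential is injective.** Near $\theta^*$, each $\pi_i$ is a smooth function of $T_i$. The formula for $p_\theta$ thus extends smoothly to a neighbourhood in the affine space where the rows of $T_i$ and $Q$ sum to one. Take a smooth curve through $\theta^*$ in this space, use dots for derivatives there, and suppose $\dot p=0$.

At $\theta^*$, the columns $A_{x_1}\cdots A_{x_m}1$ span $\mathbb R^N$ by Step 1 of Section A.3, as do the rows $\pi^TA_{x_1}\cdots A_{x_m}$. The growth argument above shows that $m\le N-1$ suffices. Choose invertible matrices $F$ of such columns and $B$ of such rows, with the constant vector $1$ as a column of $F$. Use the same strings all along the curve.

The entries of $BF$ and $BA_xF$ are probabilities of strings of length at most $2N-1$. Hence $F^{-1}A_xF=(BF)^{-1}BA_xF$ has zero derivative. With $Z=\dot FF^{-1}$, this reads
$$\dot A_x=ZA_x-A_xZ,\qquad Z1=0.$$

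Call a matrix curve $A$ *rigid* if $\dot A=ZA-AZ$. Linear combinations, products and inverses of rigid curves are rigid, and their traces have zero derivative. Thus $T=\sum_xA_x$ and $M_x=T^{-1}A_x$ are rigid. Now $\dot M_x$ is diagonal, whereas $ZM_x-M_xZ$ has zero diagonal. So $\dot M_x=0$, that is, $\dot Q=0$.

The spectral projections $P_\alpha$ of $T$ are contour integrals of its resolvent, and so are rigid. The eigenvalues $\lambda_\alpha=\operatorname{tr}(TP_\alpha)$, which include the $\lambda_{ib}$, have zero derivative. It follows that every $T^{\mathbf t}$ is rigid, and hence so is every word operator.

Fix $i$. By Visibility and Lemma 2, some fixed linear combination $R$ of word operators acts on $H_i$ as multiplication by a function $g$ that is one-to-one at $\theta^*$. With $\mathbf r$ as in Lemma 2, the rigid curve $RT^{\mathbf r}$ is the tensor product of $\operatorname{diag}(g)$ with rank-one projections. Its $m$-th power has trace $\sum_sg(s)^m$. Differentiating gives
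$$\sum_sg(s)^{m-1}\dot g(s)=0\quad\text{for all }m\ge1,$$
so $\dot g=0$ by invertibility of the Vandermonde matrix.

Next, differentiating $g^m=R^m1$ gives $0=Zg^m$. The powers of $g$ span $H_i$, so $Z$ vanishes on $H_i$. For fixed $a\in H_i$ we have $Ta=T_ia\in H_i$ along the curve, and therefore
$$\dot T_ia=ZTa-TZa=0.$$
Thus all parameter derivatives vanish, and the differential is injective.

**The bound and the rate.** If (3) failed, there would be a sequence $\theta_k\in\Theta$ with $\|p_{\theta_k}-p_{\theta^*}\|/d(\theta_k,\theta^*)\to0$. By compactness, a subsequence converges to a parameter with the same window law as $\theta^*$. After relabelling, its limit is $\theta^*$. This contradicts injectivity of the differential.

Finally, the definition of $\hat\theta$ gives $\|p_{\hat\theta}-p_{\theta^*}\|\le2\|\hat p-p_{\theta^*}\|$. Since $T$ is positive, the covariances of the window indicators decay geometrically, so $E\|\hat p-p_{\theta^*}\|^2=O(1/L)$. Together with (3), this proves the rate. ∎
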